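# The Exact Exponent of Pattern Search for Size-Constrained Weighted Set Cover with Black-Box Monotone Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A table with $n$ records and $j$ attributes defines up to $n2^j$ nonempty patterns. Golab, Korn, Li, Saha and Srivastava gave algorithms for size-constrained weighted set cover that prune these patterns and treat their costs as a black box. We determine how far such pruning can go when costs are monotone. Suppose that a solution must respect the size bound and the optimal cost, but may lose a factor $n^\delta$ in coverage, for a fixed $0<\delta<1$. The optimal base of the exponential dependence on $j$ is**

$$b(\delta)=\exp\Big(\max_{0\le r\le 1}\big[H(r)-r^{1-\delta}H(r^\delta)\big]\Big),$$

**where $H$ is the binary entropy in nats. For every $\epsilon>0$, black-box algorithms need $(b(\delta)-\epsilon)^j$ cost evaluations on tables with $\mathrm{poly}(j)$ records, even with randomization and even for submodular costs. We match this with a randomized algorithm that runs in time $(b(\delta)+\epsilon)^j n^{O(1)}$ for all monotone costs. In particular, constant-factor guarantees require $(2-\epsilon)^j$ black-box evaluations. No complexity assumption is used.**

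## I. Introduction

Size-constrained weighted set cover [1] asks for at most $k$ sets of minimum total cost that cover a fraction $\hat s$ of $n$ elements. In its main application, the elements are records with $j$ attributes, and the sets are *patterns*, which fix some attributes and leave the wildcard ALL in the others. The patterns are not listed in the input, and there can be exponentially many of them. In this paper, we ask how many of them an approximation algorithm has to examine.

### A. Motivation

The Cheap Max Coverage (CMC) algorithm of [1] begins by enumerating all patterns. Its optimized version descends from the all-wildcards pattern and visits a pattern only after all of its parents. Experiments in [1] show that this greatly reduces the number of patterns considered, but no worst-case saving is proved.

TABLE I: A table on which top-down search is slow

| ID | $D_1$ | $D_2$ | $D_3$ | Measure |
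|---|---|---|---|---|
| 1 | 0 | 0 | 0 | 1 |
| 2 | 1 | 0 | 0 | 100 |
| 3 | 0 | 1 | 0 | 100 |
| 4 | 0 | 0 | 1 | 100 |

In Table I, let a pattern cost the largest measure that it covers, and suppose that one record must be covered. The only cheap choice is $(0,0,0)$. In the analogous table with $j$ attributes, top-down search visits $2^j$ patterns to reach it. A different search order, however, finds it at once. The real question is whether *any* method can examine far fewer than $2^j$ patterns on every table, and how much accuracy it must give up to do so.

### B. Contributions and Organization

We answer this question for monotone costs, meaning that specializing a pattern never makes it more expensive. Examples are the maximum, the sum and the $\ell_p$-norms of a non-negative measure. For a coverage loss of $n^\delta$, the answer is $b(\delta)^j$, up to an arbitrarily small change in the base and a factor polynomial in $n$. Table II lists some values.

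TABLE II: The optimal base, rounded

| $\delta$ | $\to0$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|---|
| $b(\delta)$ | 2 | 1.96 | 1.75 | 1.54 | 1.30 | 1.13 | 1.05 |

Our first contribution is the lower bound (Theorem 1). It applies to algorithms that learn costs only by evaluating patterns, and it holds even if the cost is a matroid rank function of the covered records. For the maximum and the sum, it applies to candidate lists that are built before the measure is seen. It follows that no black-box pruning rule can keep the guarantees stated for CMC and lower the base 2 (Corollary 1). We do not claim a lower bound for algorithms that read the measure and exploit a known cost formula.

Our second and main contribution shows that the lower bound is exact (Theorems 2 and 3). A randomized algorithm samples $(b(\delta)+\epsilon)^jn^{O(1)}$ patterns without looking at any cost. With probability at least $0.9$, this one list serves all monotone costs, all $k$ and all $\hat s$. The factor $n^\delta$ can be paid in coverage, or in size and cost, or split between the two. The optimal base is the same for every split.

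### C. Roadmap

Section II gives the definitions, and Section III reviews earlier work. Section IV proves the lower bound. Section V presents and analyzes the matching algorithm. Section VI concludes.

## II. Problem Statement

Let $T$ be a table with $n$ records and pattern attributes $D_1,\dots,D_j$, where $j\ge2$. Write $[j]=\{1,\dots,j\}$. A pattern $p$ has a constant or ALL in each attribute, and it covers the set $Ben(p)$ of records that agree with its constants. We write $q\preceq p$ if $q$ is obtained from $p$ by replacing zero or more wildcards with constants.

Costs are non-negative integers with polynomially many bits. They are *monotone* if $q\preceq p$ implies $Cost(q)\le Cost(p)$. Given $k\ge1$ and $0<\hat s\le1$, let $OPT$ be the least total cost of at most $k$ patterns that cover at least $\hat sn$ records.

*Definition 1:* For $\alpha,\beta,\gamma\ge1$, an $(\alpha,\beta,\gamma)$*-solution* is a collection of at most $\alpha k$ patterns, of total cost at most $\beta\cdot OPT$, that covers at least $\hat sn/\gamma$ records.

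A *black-box algorithm* is given the pattern attributes of all records, together with $k$ and $\hat s$. It may adaptively evaluate $Cost(p)$ for any patterns $p$, and it has no other access to the costs. It may be randomized, and it must succeed with probability at least $2/3$. Our lower bounds count only evaluations. Our upper bounds count all computation, with an evaluation as one step.

Throughout, $H(x)=-x\ln x-(1-x)\ln(1-x)$, and for $0<\delta<1$,

$$g(\delta)=\max_{0\le r\le1}\big[H(r)-r^{1-\delta}H(r^\delta)\big],\qquad b(\delta)=e^{g(\delta)}.$$

The bracket is jointly continuous in $r$ and $\delta$, so $g$ is continuous. The bracket vanishes at $r=0$ and $r=1$, and it is positive in between because $H$ is strictly concave. Hence the maximum is attained in $(0,1)$. Taking $r=1/2$ shows that $b(\delta)\to2$ as $\delta\to0$.

## III. Related Work

In our notation, the guarantee stated for CMC in [1] is $(1+\epsilon,\ O(\epsilon^{-1}\log k),\ e/(e-1))$. Submodular maximization under two knapsack constraints [2] gives $(1,1,e/(e-1)+\epsilon)$. Both take time polynomial in the number of sets, which here can be of order $2^j$ or more. Later hardness results include NP-hardness for related table summaries [3] and parameterized inapproximability for partial cover in bounded VC-dimension [4]. To our knowledge, the trade-off between accuracy and the number of patterns examined has not been determined before.

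In pattern mining, Mannila and Toivonen [5] bound the number of evaluations needed for exact search by the size of the border. Pei et al. [6] study small lists of patterns that approximate all frequent supports within an additive error.

The closest results in spirit are those of Esmer et al. [7]. They find optimal exponential bases for approximating a smallest member of a monotone set family given by an oracle. Their objective is the cardinality of the set. Ours is the number of records covered by a set of wildcards, which depends on an arbitrary table.

One known way to handle this objective is to guess several covered records and take the most specific pattern that covers them. This idea underlies Occam's razor for conjunctions [8] and the work of Alon and Frankl on disjoint pairs of sets [9]. Its standard analysis gives the base $2^{(1-\delta)/\delta}$, which is below 2 only for $\delta>1/2$. Hunter et al. [10] prove related bounds on large cross-disjoint subfamilies, which are tight up to a constant factor in the exponent. Here that constant is the quantity we need.

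We borrow two techniques. The matroid rank functions in Section IV are of the kind used by Goemans et al. [11] and by Svitkina and Fleischer [12]. The choice of probabilities in Lemma 4 is an application of *defensive forecasting*, due to Vovk, Takemura and Shafer [13]. We also note that, for integer $s$, the expression $g(1-1/s)$ occurs as a random coding bound for almost disjunctive codes [14].

## IV. Complexity Analysis

We construct a table in which the coverage of a pattern is essentially determined by its number of wildcards. We then hide one cheap pattern in it.

Fix $\delta,\epsilon\in(0,1)$, and let $r$ attain $g(\delta)$. By continuity, we can choose $z$ with $r^{1-\delta}<z<1$ such that

$$g':=H(r)-zH(r/z)>\ln(b(\delta)-\epsilon).$$

For large $j$, put

$$\tau=\left\lceil\frac{3\ln j}{\ln(z/r^{1-\delta})}\right\rceil,\qquad n=\lceil jr^{-\tau}\rceil .$$

Then $j\le n\le j^{O(1)}$. Since $n^{1-\delta}\ge r^{-(1-\delta)\tau}$, we also have

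$$nz^\tau\ge j^3n^\delta. \tag{1}$$

For $Z\subseteq[j]$, let $\mu(Z)=n(|Z|/j)^\tau$.

*Lemma 1:* There are sets $A_1,\dots,A_n\subseteq[j]$ such that, for every $Z\subseteq[j]$, the number $N(Z)=|\{t:A_t\subseteq Z\}|$ satisfies

$$\mu(Z)/2-j\le N(Z)\le2\mu(Z)+j .$$

*Proof:* Form each $A_t$ from $\tau$ independent uniform draws from $[j]$. Then $N=N(Z)$ is binomial with mean $\mu=\mu(Z)$. Thus $\mathbb E e^{N}\le e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb E e^{-N}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. By Markov's inequality, each bound fails with probability at most $e^{-j}$. The union bound gives $2^{j+1}e^{-j}<1$ for $j\ge3$. ■

Let $T_j$ be the table whose record $t\in\{1,\dots,n\}$ has the value $t$ in the attributes of $A_t$, and $0$ elsewhere. A pattern with a nonzero constant covers at most one record. Every other pattern has the form $p_Z$, with ALL on $Z$ and $0$ elsewhere, and it covers $N(Z)$ records.

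Choose $Z^*$ uniformly among the subsets of $[j]$ of size $\lceil zj\rceil$, and let $B^*=Ben(p_{Z^*})$. Put $\kappa=5j$, and let $W$ be a positive integer with $W=n^{o(1)}$. Call a pattern $p$ *revealing* if

$$|Ben(p)\cap B^*|>\kappa\quad\text{and}\quad|Ben(p)\setminus B^*|<W\kappa .$$

*Lemma 2:* Every fixed pattern is revealing with probability at most $e^{-g'j+o(j)}$, uniformly over the patterns.

*Proof:* Only a pattern of the form $p_Z$ can be revealing. Suppose that it is, and let $Y=Z\cap Z^*$. Then $N(Y)=|Ben(p_Z)\cap B^*|>\kappa$.

If $|Y|\le rj$, then $\mu(Y)\le2j$, and Lemma 1 gives $N(Y)\le5j$, a contradiction. So $|Y|>rj$, which implies $\mu(Y)\ge j$ and $N(Y)\le3\mu(Y)$. Moreover, $N(Z)<N(Y)+W\kappa<(W+1)N(Y)$. Therefore

$$\mu(Z)\le2N(Z)+2j\le(6W+8)\mu(Y).$$

Since $\ln W=o(\tau)$ and $\tau\to\infty$, we get $|Z|/|Y|\le(6W+8)^{1/\tau}=1+o(1)$.

Thus $Z^*$ contains a set $Y$ of size greater than $rj$ that is obtained from $Z$ by deleting $o(j)$ elements. There are $e^{o(j)}$ such sets. By Stirling's formula, each lies in $Z^*$ with probability at most

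$$\binom{\lceil zj\rceil}{\lceil rj\rceil}\Big/\binom{j}{\lceil rj\rceil}=e^{-g'j+o(j)} .$$

The union bound completes the proof. ■

We now prove the lower bound. The factors $\alpha,\beta,\gamma$ may depend on $n$.

*Theorem 1:* Fix $\delta,\epsilon\in(0,1)$. For all large $j$, the following hold on the table $T_j$, which has $j^{O(1)}$ records, with $k=1$ and a suitable $\hat s$.

(a) Let $\alpha\gamma\le n^\delta$, and let $\beta$ be any finite factor. A black-box algorithm that finds an $(\alpha,\beta,\gamma)$-solution for every monotone cost makes at least $(b(\delta)-\epsilon)^j$ evaluations in the worst case.

(b) Let $\gamma\le n^\delta$ and $\beta=n^{o(1)}$, and let $\alpha$ be arbitrary. The same bound holds even if $Cost(p)$ is promised to be the rank of $Ben(p)$ in a matroid on the records.

(c) Let $\alpha,\beta,\gamma$ be as in (a), and let the cost be the maximum, or the sum, of a measure over the covered records. A list of patterns that contains an $(\alpha,\beta,\gamma)$-solution for every $0/1$ measure has at least $(b(\delta)-\epsilon)^j$ members.

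*Proof:* Let $R=\lfloor nz^\tau/4\rfloor$ and $\hat s=R/n$. Take $W=1$ in (a) and (c), and $W=\lfloor\beta\rfloor+1$ in (b). For large $j$, Lemma 1 and (1) give

$$|B^*|\ge R>W\kappa n^\delta. \tag{2}$$

In particular, $p_{Z^*}$ is feasible. In each part, we define the costs so that every $(\alpha,\beta,\gamma)$-solution contains a revealing pattern. We write $B$ for $Ben(p)$.

For (a), let $Cost(p)=0$ if $|B|\le\kappa$ or $B\subseteq B^*$, and $Cost(p)=1$ otherwise. This cost is monotone. Define a reference cost $Cost_0(p)$, equal to $0$ if $|B|\le\kappa$ and to $1$ otherwise. The two costs differ only on revealing patterns. Since $OPT=0$, every pattern in a solution has cost $0$. If none is revealing, the solution covers at most $\alpha\kappa$ records. By (2), this is less than $R/\gamma$.

For (b), let

$$Cost(p)=\min\{|B|,\ \kappa+|B\setminus B^*|,\ W\kappa\},\qquad Cost_0(p)=\min\{|B|,\ W\kappa\}.$$

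The first is the rank function of the matroid whose independent sets have at most $W\kappa$ records, at most $\kappa$ of them in $B^*$. Again the two costs differ only on revealing patterns. Since $OPT\le\kappa$, a solution costs less than $W\kappa$. If none of its patterns is revealing, each costs exactly the number of records it covers. The solution then covers fewer than $W\kappa<R/\gamma$ records.

Now consider an algorithm for (a) or (b) that makes at most $M$ evaluations. Delete redundant patterns from its output, so that at most $n$ remain, and let it evaluate these as well. A successful run then evaluates a revealing pattern.

Fix the random bits, and run the algorithm on $Cost_0$ for at most $M+n$ evaluations. The patterns evaluated do not depend on $Z^*$. If none of them is revealing, the run on $Cost$ is identical, and so it fails. Averaging over $Z^*$ and the random bits, Lemma 2 gives

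$$2/3\le(M+n)\,e^{-g'j+o(j)} .$$

As $g'>0$ and $e^{g'}>b(\delta)-\epsilon$, parts (a) and (b) follow.

For (c), give measure $0$ to the records in $B^*$ and measure $1$ to the others. Then $OPT=0$, so the patterns in a solution cover only records of $B^*$. By (2), one of them covers more than $\kappa$ records, and it is revealing. The list therefore contains a revealing pattern for every $Z^*$. By Lemma 2, it has at least $e^{g'j-o(j)}$ members. ■

*Corollary 1:* Fix $0<\epsilon<1$. A black-box algorithm for monotone costs with $\alpha\gamma=n^{o(1)}$ and finite $\beta$ needs $(2-\epsilon)^j$ evaluations on tables with $j^{O(1)}$ records, for all large $j$. The same holds for matroid rank costs if $\beta\gamma=n^{o(1)}$.

*Proof:* Choose $\delta$ with $b(\delta)>2-\epsilon/2$, and apply Theorem 1 with $\epsilon/2$. ■

## V. Algorithms

We now show that no table is substantially worse than $T_j$. Section V-A builds a list of candidate patterns with the following property, and Section V-B selects a solution from it.

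*Definition 2:* A list $\mathcal L$ of patterns is a $\rho$*-skeleton* of $T$ if, for every pattern $p$ and every nonempty $U\subseteq Ben(p)$, some $q\in\mathcal L$ satisfies $q\preceq p$ and $|Ben(q)\cap U|\ge|U|/\rho$.

### A. Sampling a Skeleton

*1) Algorithm Description:* Fix an *anchor* record $a$. For each record $t$, let $\Delta_t\subseteq[j]$ be the set of attributes in which $t$ differs from $a$. The patterns that cover $a$ are the patterns $p(a,Z)$, with ALL on $Z$ and the values of $a$ elsewhere. Such a pattern covers $t$ exactly when $\Delta_t\subseteq Z$.

We generate $Z$ one attribute at a time. Its indicator bit $x_i$ equals $1$ with a probability $r_i$ that depends on $x_1,\dots,x_{i-1}$. For an unknown target $Z^*$, the analysis compares this process with an ideal one, which keeps each $i\in Z^*$ with probability $r_i^\delta$. The probabilities must be large enough that the ideal process retains records. They must also keep the two processes close enough that sampling can imitate the ideal one. A single potential function enforces both requirements.

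Fix $0<\lambda\le1/2$, and write $g=g(\delta)$. For $0<r<1$, put $\theta=r^\delta$ and

$$u(\theta)=\frac{1-\theta}{\theta}\ln\frac1{1-\theta}\in(0,1].$$

Define two scores for a bit:

$$\psi_r(1)=\ln\frac\theta r-u(\theta),\qquad\psi_r(0)=\ln\frac1{1-r},$$

$$\xi_r(1)=u(\theta),\qquad\xi_r(0)=\ln(1-\theta).$$

The score $\xi$ is used only in the analysis. The potential after $i$ attributes is

$$\Phi_i=\prod_{l\le i}e^{\lambda\psi_{r_l}(x_l)-\lambda g-3\lambda^2}+\sum_{t\in T}\ \prod_{l\in\Delta_t,\ l\le i}\frac{x_l}{r_l},$$

so $\Phi_0=n+1$. Finally, let

$$\Lambda=e^{(g+6\lambda)j}(32n)^{2/\lambda},\qquad m=\lceil256\,n\Lambda\,(j+2\ln n+3)\rceil .$$

```
Sample Skeleton(T, δ, λ):
01 L = ∅;
02 for each anchor a in T
03   repeat m times
04     for i = 1 to j
05       choose r_i in [1/j, 1 − 1/j], as in Lemma 4, so that
         Φ_i ≤ 2^(1/j) Φ_(i−1) / (1 − 1/j) for both values of x_i;
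06       set x_i = 1 with probability r_i, and x_i = 0 otherwise;
07     add p(a, {i : x_i = 1}) to L;
08 return L;
```

Fig. 1: Sampling a skeleton

*2) Analysis:* We first bound the exponential moments of the scores. This is where $g(\delta)$ enters.

*Lemma 3:* For every $0<r<1$, with $\theta=r^\delta$,

$$re^{\lambda\psi_r(1)}+(1-r)e^{\lambda\psi_r(0)}\le e^{\lambda g+3\lambda^2},$$

$$\theta e^{\lambda\xi_r(1)}+(1-\theta)e^{\lambda\xi_r(0)}\le e^{3\lambda^2}.$$

*Proof:* Since $H(\theta)/\theta=\ln(1/\theta)+u(\theta)$, the two means are

$$r\psi_r(1)+(1-r)\psi_r(0)=H(r)-\frac r\theta H(\theta)\le g$$

and $\theta\xi_r(1)+(1-\theta)\xi_r(0)=0$.

Each of the four outcomes has a probability $w$ and a value $v$ with $|v|\le\max\{1,\ln(1/w)\}$. Hence

$$wv^2\max\{1,e^{\lambda v}\}\le\max\{e^{1/2},\ \sqrt w\,\ln^2w\}\le16/e^2<3 .$$

Now apply $e^y\le1+y+\frac12y^2\max\{1,e^y\}$ with $y=\lambda v$. The left sides in the lemma are at most $1+\lambda g+3\lambda^2$ and $1+3\lambda^2$, respectively. ■

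The next lemma holds for *every* bit sequence, however it is generated.

*Lemma 4:* Line 5 can be carried out by a deterministic polynomial-time rule. For every $Z\subseteq[j]$ with indicator bits $x_1,\dots,x_j$, the probabilities chosen along this sequence satisfy:

(i) $\prod_{i\in\Delta_t}(1/r_i)\le16n$ for every $t$ with $\Delta_t\subseteq Z$;

(ii) $\sum_{i=1}^j\psi_{r_i}(x_i)\le(g+3\lambda)j+\ln(16n)/\lambda$.

*Proof:* Fix the first $i-1$ bits. Let $F_x(r)>0$ be the value of $\Phi_i$ when $r_i=r$ and $x_i=x$. If $x_i=1$ with probability $r$, each record's term is unchanged in expectation. By Lemma 3, the first term does not increase in expectation. Thus

$$rF_1(r)+(1-r)F_0(r)\le\Phi_{i-1}. \tag{3}$$

Let $I=[1/j,1-1/j]$, and let $C_x=\{r\in I:F_x(r)\le\Phi_{i-1}/(1-1/j)\}$. By (3), we have $C_0\cup C_1=I$, $1/j\in C_0$ and $1-1/j\in C_1$. Bisect $I$, keeping the left endpoint in $C_0$ and the right endpoint in $C_1$, until the width is at most $1/(5j^2)$. Let $r_i$ be the left endpoint.

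We check that $F_1$ changes little across this interval. We have $|u'(\theta)|=|\theta+\ln(1-\theta)|/\theta^2\le1/(1-\theta)$. Also, $d\theta/dr\le\delta/r$ and $1-\theta\ge\delta(1-r)$. On $I$, the derivative of $\psi_r(1)$ is therefore at most $1/r+1/(r(1-r))\le3j$ in absolute value. Every nonzero term of $F_1$ thus has logarithmic derivative at most $3j$ in absolute value, and so does $F_1$.

It follows that $F_1$ changes by a factor of at most $e^{3/(5j)}<2^{1/j}$, and $r_i$ satisfies line 5. The strict inequality leaves room for computing with polynomially many bits of precision.

Multiplying over all $i$ gives

$$\Phi_j\le2(1-1/j)^{-j}(n+1)\le16n .$$

All terms of $\Phi_j$ are non-negative, so each is at most $16n$. The record terms give (i), and the first term gives (ii). ■

Let $Q$ be the distribution of $Z$ generated by lines 4–6. For a target $Z^*\subseteq[j]$, define the ideal distribution $K$ as follows. It computes $r_i$ from the previous bits by the same rule. It sets $x_i=0$ if $i\notin Z^*$, and otherwise sets $x_i=1$ with probability $\theta_i=r_i^\delta$. Let

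$$E=\{Z\subseteq Z^*:K(Z)\le\Lambda\,Q(Z)\}.$$

*Lemma 5:* For every record $t$ with $\Delta_t\subseteq Z^*$,

$$\Pr_{Z\sim K}[\Delta_t\subseteq Z\text{ and }Z\in E]\ge\tfrac12(16n)^{-\delta}.$$

*Proof:* Conditioning on the bits one at a time gives

$$\mathbb E_K\prod_{i\in\Delta_t}\frac{x_i}{\theta_i}=1 .$$

The product is zero unless $\Delta_t\subseteq Z$. In that case it is at most $(16n)^\delta$, by Lemma 4(i). Hence $\Pr_K[\Delta_t\subseteq Z]\ge(16n)^{-\delta}$.

Next, for every $Z\subseteq Z^*$,

$$\ln\frac{K(Z)}{Q(Z)}=\sum_{i=1}^j\psi_{r_i}(x_i)+\sum_{i\in Z^*}\xi_{r_i}(x_i). \tag{4}$$

Indeed, an attribute outside $Z^*$ contributes $\ln\frac1{1-r_i}$ to both sides. An attribute in $Z^*$ contributes $\ln\frac{\theta_i}{r_i}$ to both sides if $x_i=1$, and $\ln\frac{1-\theta_i}{1-r_i}$ if $x_i=0$.

Lemma 4(ii) bounds the first sum in (4). Call the second sum $X$. Applying Lemma 3 conditionally at each step gives $\mathbb E_Ke^{\lambda X}\le e^{3\lambda^2j}$. By Markov's inequality,

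$$X\le3\lambda j+\ln(32n)/\lambda$$

except with probability at most $1/(32n)$. When this bound holds, (4) is at most $\ln\Lambda$. So $\Pr_K[Z\notin E]\le1/(32n)\le\frac12(16n)^{-\delta}$, and the lemma follows. ■

*Theorem 2:* With probability at least $0.9$, the algorithm in Figure 1 returns an $8(16n)^\delta$-skeleton. Its running time and output size are at most $\Lambda\cdot\mathrm{poly}(n,j)$.

*Proof:* The bounds on time and size follow from Lemma 4 and the choice of $m$.

Fix an anchor $a$ and a target $Z^*$, and let $Z_1,\dots,Z_m$ be the samples drawn for $a$. Give sample $l$ the weight $y_l=K(Z_l)/(\Lambda Q(Z_l))$ if $Z_l\in E$, and $y_l=0$ otherwise. The weights are independent, lie in $[0,1]$, and have mean at most $1/\Lambda$. If $\Delta_t\subseteq Z^*$, Lemma 5 gives

$$\mathbb E\big[y_l\cdot\mathbf 1[\Delta_t\subseteq Z_l]\big]\ge\frac{(16n)^{-\delta}}{2\Lambda}\ge\frac1{32n\Lambda}.$$

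By the Chernoff bounds, each of the inequalities

$$\sum_ly_l\le\frac{2m}\Lambda,\qquad\sum_{l:\ \Delta_t\subseteq Z_l}y_l\ge\frac{m(16n)^{-\delta}}{4\Lambda} \tag{5}$$

fails with probability at most $e^{-m/(256n\Lambda)}\le e^{-j-3}/n^2$. Over all $a$, $Z^*$ and $t$, there are at most $2n^22^j$ inequalities. All of them hold with probability at least $1-2e^{-3}>0.9$.

Assume that they hold, and take a pattern $p$ and a nonempty $U\subseteq Ben(p)$. Write $p=p(a,Z^*)$ for some $a\in U$. By (5), the $y$-weighted average of $|U\cap Ben(p(a,Z_l))|$ is at least $|U|/(8(16n)^\delta)$. Some sample of positive weight reaches this average. It has $Z_l\subseteq Z^*$, so $p(a,Z_l)\preceq p$. ■

### B. Selecting a Solution

It remains to choose patterns from the skeleton. To preserve the exponent, this must take time nearly linear in the size of the skeleton. Standard greedy arguments suffice. Let $\ell=1+\log_2n$.

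*Lemma 6:* Given a $\rho$-skeleton $\mathcal L$, monotone costs, and $\alpha,\gamma\ge1$ with $\alpha\gamma\ge16\rho\ell$, an $(\alpha,\alpha,\gamma)$-solution contained in $\mathcal L$ can be found deterministically in time $|\mathcal L|\cdot\mathrm{poly}(n,j,\log|\mathcal L|)$.

*Proof:* Let $R=\lceil\hat sn\rceil$. Fix an optimal solution without redundant patterns, so that it has at most $n$ of them. We generate several candidates, and return the cheapest one that has at most $\alpha k$ patterns and covers at least $R/\gamma$ records. It suffices to show that some such candidate costs at most $\alpha\cdot OPT$.

*Case $\alpha<8$.* Here $\gamma\ge2\rho\ell$. Order the optimal patterns by their costs $c_1\ge c_2\ge\cdots$, and group them by the rank intervals $[2^i,2^{i+1})$. Some group covers a set $V$ of at least $R/\ell$ records. Let $s$ be its first rank. Then $s\le k$, the group has at most $s$ patterns, each costs at most $c_s$, and $sc_s\le OPT$.

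For a threshold $h$, run $s$ steps of greedy maximum coverage on the members of $\mathcal L$ that cost at most $h$. Suppose that $h$ admits every member of cost at most $c_s$. While fewer than $|V|/2$ records are covered, some pattern of the group contains at least $|V|/(2s)$ uncovered records. By Definition 2 and monotonicity, the next step gains at least $|V|/(2s\rho)$. The run therefore covers at least $|V|/(2\rho)\ge R/\gamma$ records.

Binary search over the distinct costs in $\mathcal L$ finds a threshold at which the run covers $R/\gamma$ records, and whose predecessor fails or does not exist. By the previous paragraph, this threshold is at most $c_s$. The candidate thus costs at most $sc_s\le OPT$. We try every $s\le\min\{k,n\}$.

*Case $\alpha\ge8$.* Try the budgets $G=0,1,2,4,\dots$, up to twice the cost of the all-wildcards pattern. One of them satisfies $OPT\le G\le2\,OPT$, and we analyze that one. Use only patterns of cost at most $G$, and give each the price $1/k+Cost(q)/G\le2$, where $0/0=0$.

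Let $d$ be the number of records still needed to reach $R$. The *gain* of a pattern is the smaller of $d$ and its number of uncovered records. Repeatedly select a member of $\mathcal L$ with the largest gain per price, until $d\le0$. Abandon the budget if no gain is positive.

At each step, the optimal patterns have total gain at least $d$ and total price at most $2$. By Definition 2 and monotonicity, some member of $\mathcal L$ has gain per price at least $d/(2\rho)$. The total price $P$ of the selected patterns therefore satisfies

$$P\le2\rho\left(1+\tfrac12+\dots+\tfrac1R\right)\le2\rho\ell .$$

Split these patterns into maximal consecutive groups of price at most $\alpha/2$. Each group has at most $\alpha k$ patterns and costs at most $\alpha G/2\le\alpha\cdot OPT$. Every group except the last has price above $\alpha/2-2\ge\alpha/4$. If there is more than one group, then $P>\alpha/2$, and the number of groups is at most $4P/\alpha+1\le6P/\alpha\le\gamma$. In either case, some group covers at least $R/\gamma$ records. We take all groups as candidates. ■

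*Theorem 3:* Fix $\delta\in(0,1)$ and $\epsilon>0$. In time $(b(\delta)+\epsilon)^jn^{O(1)}$, a randomized algorithm builds a list of patterns from the pattern attributes alone. With probability at least $0.9$, the following holds simultaneously for all monotone costs, all $k$ and $\hat s$, and all $\alpha,\gamma\ge1$ with $\alpha\gamma\ge n^\delta$: the list contains an $(\alpha,\alpha,\gamma)$-solution, and a black-box algorithm finds one within the same time bound. The degree of the polynomial depends only on $\delta$ and $\epsilon$.

*Proof:* By continuity, choose $0<\delta'<\delta$ and $0<\lambda\le1/2$ with $e^{g(\delta')+6\lambda}<b(\delta)+\epsilon$. Theorem 2 gives a $\rho$-skeleton with $\rho=8(16n)^{\delta'}$. If $n$ exceeds a suitable constant, then $16\rho\ell\le n^\delta$, and Lemma 6 applies. The slack in the base absorbs factors polynomial in $j$.

For smaller $n$, list the most specific pattern that covers each nonempty set of records. By monotonicity, this list of constant size contains an optimal solution, which exhaustive search finds. ■

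In particular, Theorem 3 gives both a $(1,1,n^\delta)$-solution and an $(n^\delta,n^\delta,1)$-solution. By Theorem 1(a), no black-box algorithm for monotone costs achieves either guarantee with a base smaller than $b(\delta)$.

## VI. Conclusions

We determined the exact exponential rate at which a black-box algorithm for size-constrained weighted set cover with monotone costs must examine patterns. For guarantees like those of CMC, the base 2 of full enumeration cannot be lowered in the worst case. If a factor $n^\delta$ may be lost, the base drops to exactly $b(\delta)$. A list sampled before any cost is known attains this base, so adaptive pruning does not improve the exponent.

Two questions remain open. One is whether an algorithm that reads the measure can beat $b(\delta)$ for the maximum or the sum. The other is whether a skeleton can be built deterministically in the time of Theorem 3.
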